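# When Do the Components of an Overspecified Mixture of Regressions Select the Same Features?

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a sparse finite mixture of regressions is fitted with too many components, several fitted regression vectors may represent one true vector. We ask when these vectors select the same features under the double-penalized likelihood of Khalili, Liu, Nguyen and Ho (2026), which combines a logarithmic barrier on the mixing proportions with SCAD or MCP at level $\lambda_n$. The required signal strength is $\sqrt{\lambda_n}$ rather than $\lambda_n$: a coefficient between these two scales is selected by exactly one vector of its Voronoi cell. We also determine how the barrier turns the surplus vectors from zero vectors into truncated copies, and then full copies, of the true ones. We then show that no concave coordinatewise penalty can guarantee the correct signs in all copies below signal strength $n^{-1/4}$. Adding a linear tail of vanishing slope to SCAD or MCP achieves this at every signal strength of larger order than $\sqrt{\log(np)/n}$, which is optimal for $p\ge n$. The selection results cover Gaussian, Poisson and Binomial components, allow $p\gg n$, and do not require strong identifiability.

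## 1 Introduction

A finite mixture of regressions (FMR) describes a population in which the effect of the features on the response differs between latent groups. Penalized feature selection is well developed when the number $K_0$ of groups is known (Khalili and Chen, 2007; Städler et al., 2010). Often only an upper bound $K>K_0$ is available, and the fit then has $K-K_0$ surplus components.

Most theory for such fits concerns estimation. Atoms converge at rate $n^{-1/4}$ or slower (Chen, 1995; Ho et al., 2022; Do et al., 2025), except in Voronoi cells that contain a single fitted atom (Manole and Ho, 2022). Le et al. (2026) derive weak limits for maximum likelihood. Pham, Rinaldo and Ho (2026) obtain sparsity-adaptive rates for $\ell_1$-penalized Gaussian location mixtures. Whether surplus components empty or merge depends on the prior, both for the posterior (Rousseau and Mengersen, 2011) and for its variational approximation (see Pham, Le and Ho, 2026). They can also be removed by a fusion penalty (Manole and Khalili, 2021).

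Khalili, Liu, Nguyen and Ho (2026), henceforth KLNH, take up feature selection in this setting. They penalize small mixing proportions and individual regression coefficients, and describe a *group feature selection property*: the fitted vectors in one Voronoi cell share the support of the true vector, although no group penalty is used. Their minimum-signal condition is $\beta_{\min}/\lambda_n\to\infty$, where $\beta_{\min}$ is the smallest nonzero coefficient in absolute value. They hold the true model fixed, so this condition is automatic. We let the coefficients vary with $n$ and ask: **how strong must a feature be for every vector of its cell to select it, and which vectors select it otherwise?**

We make three contributions.

1. We determine the supports of the fitted vectors (Theorems 1 and 2). A feature with $\lambda_n\ll|\beta|\ll\sqrt{\lambda_n}$ is selected by exactly one vector of its cell. Stronger features are copied by the surplus vectors in decreasing order of size, to a depth set by the barrier. In particular, duplicates require a diverging barrier, which corrects a statement of KLNH (Remark 1).
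2. In a Gaussian model we resolve the window $|\beta|\asymp\sqrt{\lambda_n}$, with explicit constants (Theorem 3).
3. We identify concavity as the obstruction. Below $n^{-1/4}$, no concave coordinatewise penalty guarantees the correct signs in all duplicates, even at a local maximizer (Theorem 4). A slightly non-concave coordinatewise penalty does so at the optimal signal strength (Corollary 2).

Section 2 defines the model, and Section 3 the estimators. Section 4 states the results, and Section 5 discusses their scope. All proofs are in the Appendix.

**Notation.** We write $[K]=\{1,\dots,K\}$, $x_+=\max\{x,0\}$, and $a_n\ll b_n$ if $a_n/b_n\to0$. The Euclidean norm is $\|\cdot\|$, and $e_l$ is the $l$-th unit vector. "With high probability" (w.h.p.) means with probability tending to one. Throughout, $t_n=\sqrt{\log(np)/n}$.

## 2 Sparse finite mixture of regressions

Let $X\in[-1,1]^p$. Let
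$$f(y;\eta,\phi)=\exp\{(y\eta-\psi(\eta))/\phi\}\,f_*(y,\phi)$$
be the Gaussian, Poisson or Binomial density with natural parameter $\eta$. In the last two cases $\phi=1$, and the Binomial has a fixed number of trials, at least $2K_0$. An FMR has conditional density
$$q_G(y\mid x)=\sum_{j=1}^K\pi_jf(y;\alpha_j+x^\top\beta_j,\phi_j).$$
The pairs $\omega_j=(\alpha_j,\phi_j)$ lie in a fixed compact rectangle $\Omega\subset\mathbb R\times(0,\infty)$. A side of $\Omega$ may be a single point, in which case that parameter is known. We write $\mathcal G_K$ for the set of lists $G=(\pi_j,\beta_j,\omega_j)_{j\in[K]}$ with positive weights summing to one and $\|\beta_j\|_1\le R$, for a fixed $R$. Components may coincide, and $G$ also denotes the associated mixing measure.

We observe $n$ independent pairs $(X_i,Y_i)$ from an FMR $G_0=(\pi_k^0,\beta_k^0,\omega_k^0)_{k\in[K_0]}$. Let $S_k$ be the support of $\beta_k^0$ and $p_k=|S_k|$. The numbers $K>K_0$, $\pi_k^0>0$ and $p_k$ are fixed. The dimension $p$, the law of $X$ and the true atoms may depend on $n$.

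## 3 Group feature selection in overspecified FMR

Following KLNH, the overspecified maximum penalized likelihood estimator (OMPLE) $\widehat G_n$ is any maximizer over $\mathcal G_K$ of
$$L_n(G)=\ell_n(G)+C_n\sum_{j=1}^K\log\pi_j-n\sum_{j=1}^K\sum_{l=1}^pr(\beta_{jl}),\qquad \ell_n(G)=\sum_{i=1}^n\log q_G(Y_i\mid X_i).\tag{1}$$
The barrier goes back to Chen and Kalbfleisch (1996). KLNH take $C_n$ constant and $r=r_{\lambda_n}$ equal to SCAD (Fan and Li, 2001) or MCP (Zhang, 2010). These penalties level off at a height $c_n\asymp\lambda_n^2$, so each large coefficient costs
$$u_n=nc_n.$$

### 3.1 Why duplicated components may disagree

An informal calculation explains the threshold. Suppose that two equally weighted duplicates both carry a coefficient $b\gg\lambda_n$. Replacing $(b,b)$ by $(2b,0)$ saves $u_n$ in penalty. The mean of the two coefficients is unchanged, so the density moves by only $O(b^2)$ and the log-likelihood falls by about $nb^4$. The exchange is therefore profitable when $b\ll\sqrt{\lambda_n}$.

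### 3.2 A hinged penalty

The saving in this exchange is $n\{2r(b)-r(2b)\}$. If $r$ is affine on $[b,\infty)$, this is $n$ times the intercept of the affine piece. We can change its sign by adding a hinge at a point $\tau_n$:
$$r(v)=r_{\lambda_n}(v)+\theta c_n\left(|v|/\tau_n-1\right)_+,\qquad\theta\ge0\text{ fixed}.\tag{2}$$
The case $\theta=0$ is the original penalty. The tail has intercept $(1-\theta)c_n$, and its slope $\theta c_n/\tau_n$ is $o(\lambda_n)$ when $\tau_n\gg\lambda_n$. For SCAD and MCP, (2) is still separable and piecewise quadratic.

The closest antecedent is the grouping effect of Zou and Hastie (2005), by which a strictly convex penalty gives equal coefficients to duplicated *covariates*. Here the duplicates are latent components, and (2) is not convex.

## 4 Asymptotic Study

### 4.1 Preliminaries

The Voronoi cell $\widehat{\mathcal I}_k$ consists of those $j\in[K]$ for which $\beta_k^0$ is the true vector nearest to $\widehat\beta_j$, with ties going to the smallest $k$. Put $\widehat m_k=|\widehat{\mathcal I}_k|$. Vector $j$ *selects* feature $l$ if $\widehat\beta_{jl}\neq0$.

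**Definition 1.** A fit is *concordant* if every cell is nonempty and $\operatorname{sign}(\widehat\beta_j)=\operatorname{sign}(\beta_k^0)$ for all $k$ and all $j\in\widehat{\mathcal I}_k$.

We use the following conditions on the model, with a fixed constant $c_0>0$.

- **(R1)** $\|\beta_k^0\|_1\le R-1$, $\omega_k^0\in\Omega$, and $\|\beta_k^0-\beta_{k'}^0\|\ge c_0$ for $k\ne k'$.
- **(R2)** For $1\le m\le2K_0$, every symmetric $m$-tensor $T$ and every polynomial $Q$ of degree less than $m$,
$$\mathbb E\{\langle T,X^{\otimes m}\rangle+Q(X)\}^2\ge c_0\|T\|_F^2.$$

For $m=1$, (R2) is the usual lower bound on the eigenvalues of the covariance of $X$. Appendix A gives designs that satisfy (R2). The conditions admit the Gaussian FMR with unknown intercepts and variances, which is not strongly identifiable and is excluded from the theory of KLNH.

The conditions on the penalties are as follows.

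- **(P1)** $r_\lambda(v)=\lambda^2\varrho(|v|/\lambda)$, where $\varrho$ is continuous and nondecreasing with $\varrho(0)=0$. It is differentiable with $\varrho'\ge1/2$ on some interval $(0,a_0]$, and equals a constant $\bar\varrho$ on some interval $[a,\infty)$. Thus $c_n=\bar\varrho\lambda_n^2$.
- **(P2)** $t_n\ll\lambda_n\ll\min\{1,\beta_{\min}\}$ and $0<C_n\ll n\lambda_n$.
- **(P3)** $\liminf C_n/u_n>0$. If $\theta>0$, then also $\lambda_n\ll\tau_n\le\beta_{\min}$ and $C_n\gg u_n/\tau_n$.

SCAD and MCP satisfy (P1) with $\bar\varrho=(a+1)/2$ and $\bar\varrho=a/2$, respectively. Condition (P3) defines the strong-barrier regime.

Order the features in $S_k$ so that their absolute coefficients are $b_{k1}\ge\dots\ge b_{kp_k}$, and put $b_{k,p_k+1}=0$. Some statements exclude coefficients on the critical scale.

- **(S)** There are fixed integers $s_k\le p_k$ such that $b_{kd}\gg\sqrt{\lambda_n}$ for $d\le s_k$ and $b_{kd}\ll\sqrt{\lambda_n}$ for $d>s_k$.

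We call the first $s_k$ features of $S_k$ *strong* and the others *faint*.

### 4.2 Main Results

We begin with a weak barrier. For $0\le d\le s_k$, define the *price* of copying the $d$ largest coefficients of $\beta_k^0$ by
$$\Pi(k,d)=d\,u_n+C_n\Lambda_{kd},\qquad\Lambda_{kd}=\begin{cases}\log(b_{k,d+1}^2/\lambda_n),&d<s_k,\\0,&d=s_k.\end{cases}$$
Let $\Pi^*=\min_{k,d}\Pi(k,d)$. In each nonempty cell, call one component of largest weight the *leader* and the others *followers*.

**Theorem 1.** *Assume (R1), (R2), (P1), (P2) and (S), with $\theta=0$ and $C_n\ll u_n$. Then w.h.p. the following hold for every $k\in[K_0]$.*

*(i) The cell $\widehat{\mathcal I}_k$ is nonempty, and none of its vectors selects a feature outside $S_k$. Its leader selects all strong features of $S_k$. Each faint feature of $S_k$ is selected by exactly one vector of the cell.*

*(ii) Among the strong features of $S_k$, a follower $j\in\widehat{\mathcal I}_k$ selects exactly the first $d_j$, for some $d_j$ such that*
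$$\Pi(k,d_j)=\Pi^*+o_P(u_n),\qquad\widehat\pi_j=O_P(e^{-\Lambda_{kd_j}}).$$

As $C_n$ grows, the cheapest pair $(k,d)$ moves along the lower convex hull of the points $(d,\Lambda_{kd})$. Suppose that
$$C_n\log(1/\lambda_n)/u_n\to\kappa\in[0,\infty].\tag{3}$$
For example, let $K_0=1$, with two nonzero coefficients $1$ and $\lambda_n^{3/8}$. In units of $u_n$, the three prices tend to $\kappa$, $1+\kappa/4$ and $2$. Every follower therefore selects no feature if $\kappa<4/3$, only the first if $4/3<\kappa<4$, and both if $\kappa>4$.

If $\beta_{\min}$ is bounded away from zero, then $\Lambda_{kd}=\log(1/\lambda_n)+O(1)$ for all $d<p_k$, and only one transition remains.

**Corollary 1.** *In Theorem 1, suppose that (3) holds, $\liminf\beta_{\min}>0$, and $p_{\min}=\min_kp_k\ge1$.*

*(i) If $\kappa<p_{\min}$, then w.h.p. all $K-K_0$ followers have $\widehat\beta_j=0$, and their weights are $O_P(\lambda_n)$.*

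*(ii) If $\kappa>p_{\min}$, then w.h.p. every follower lies in a cell with $p_k=p_{\min}$ and has support $S_k$.*

We next consider a strong barrier, under which every fitted vector approaches a true one.

**Theorem 2.** *Assume (R1), (R2) and (P1)–(P3).*

*(i) W.h.p. every cell is nonempty and all weights exceed a positive constant. Moreover, $\|\widehat\beta_j-\beta_k^0\|=O_P(\sqrt{\lambda_n})$ for $j\in\widehat{\mathcal I}_k$. If $C_n\gg u_n$, then $\widehat\pi_j=\pi_k^0/\widehat m_k+o_P(1)$, and w.h.p. $(\widehat m_k)$ minimizes*
$$\sum_{k=1}^{K_0}m_k\log(m_k/\pi_k^0)\quad\text{over positive integers with }\sum_km_k=K.\tag{4}$$

*(ii) Let $\theta<1$ and assume (S). Then w.h.p., for every $k$, no vector of cell $k$ selects a feature outside $S_k$, and all of them select the strong features of $S_k$ with the correct signs. Each faint feature $l\in S_k$ is selected by exactly one vector of the cell, with coefficient $\widehat m_k\beta_{kl}^0\{1+o_P(1)\}$.*

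*(iii) If $\theta>1$, then $\widehat G_n$ is concordant w.h.p.*

Criterion (4) is an entropy rule of the kind used to apportion parliamentary seats (Agnew, 2008).

Every sequence $C_n$ has a subsequence along which $C_n\ll u_n$ or $\liminf C_n/u_n>0$. For the original penalty, the conclusion that a faint feature is selected exactly once therefore holds for every barrier allowed by (P2). With the tuning $\lambda_n\asymp n^{-1/4}(\log n)^{5/4}$ recommended by KLNH, the group selection threshold is $n^{-1/8}(\log n)^{5/8}$. A smaller $\lambda_n$ brings it arbitrarily close to $\sqrt{t_n}$. The hinge brings it down to $t_n$.

**Corollary 2.** *Assume (R1), (R2) and (P1), and let $t_n\ll\tau_n\ll1$. Take $\theta=2$, $\lambda_n=\sqrt{t_n\tau_n}$ and $C_n=n\sqrt{t_n\lambda_n}$. If $\beta_{\min}\ge\tau_n$, then $\widehat G_n$ is concordant w.h.p., and its weights exceed a positive constant w.h.p.*

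Indeed, $u_n/\tau_n=\bar\varrho nt_n\ll C_n\ll n\lambda_n$, so Theorem 2 applies.

The order $t_n$ cannot be improved when $p\ge n$. Consider the $p$ Gaussian regressions with $K_0=1$, unit variance and $\beta^0=(t_n/4)e_l$. Their pairwise Kullback–Leibler divergences are at most $nt_n^2/8\le(\log p)/4$. By Fano's inequality, every estimator of the support fails with probability at least $3/4-o(1)$ for one of them.

The last two theorems concern the following special case.

- **(G)** $K_0=1$, $\Omega=\{(0,1)\}$, and $Y=X^\top\beta^0+\varepsilon$ with $\varepsilon\sim N(0,1)$ independent of $X$ and $\|\beta^0\|_1\le R-1$. The dimension $p$ is fixed. The coordinates $X^{(l)}$ are independent and centered, with fixed bounded densities.

**Theorem 3.** *Assume (G), (P1) and (P2), with $\theta=0$ and $C_n\gg u_n$. Let the first coefficient of $\beta^0$ be $b\sqrt{\lambda_n}$ for a fixed $b>0$, and let all other nonzero coefficients be of larger order than $\sqrt{\lambda_n}$. Put $M_4=\mathbb E(X^{(1)})^4$. Then w.h.p. the number of fitted vectors that select feature 1 minimizes*
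$$\Psi(\nu)=\bar\varrho\,\nu+\frac{M_4b^4}{4}\Big(\frac K\nu-1\Big)^2,\qquad\nu\in[K].$$

The function $\Psi$ is strictly convex. Hence all $K$ vectors select the feature if $M_4b^4>4\bar\varrho(K-1)^2$, and some do not if the reverse strict inequality holds. A more conservative bound $K$ thus raises the threshold.

Finally, the fourth-root threshold is shared by all concave penalties.

**Theorem 4.** *Assume (G), with $\beta^0=b_ne_1$ and $0<b_n\ll n^{-1/4}$. Let $(\widehat\pi_j,\widehat\beta_j)_{j\in[K]}$ be any estimator in $\mathcal G_K$ whose weights are bounded away from zero in probability. Suppose that, with these weights held fixed, $(\widehat\beta_j)$ is a local maximizer of*
$$\ell_n-\sum_{j,l}r_{jl}(|\beta_{jl}|),$$
*where the $r_{jl}:[0,\infty)\to\mathbb R$ are concave and nondecreasing, and may depend on $n$ and the data. Then*
$$\limsup_{n\to\infty}\mathbb P(\text{the fit is concordant})\le1/2.$$

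This covers the Lasso, the adaptive Lasso, SCAD and MCP, with any tuning rule and with or without weighting by the mixing proportions.

**Remark 1.** Theorem 1(ii)–(iii) of KLNH asserts that a constant barrier keeps all $K$ weights away from zero and brings every fitted atom to a true one. For the $K$-component maximizer, Corollary 1 with $\kappa=0$ shows that both assertions fail. A counterexample among their models is a Binomial FMR with at least $3K-1$ trials, uniform covariates, fixed nonzero true vectors, and their recommended $\lambda_n$.

Their proof uses $L_n(\widehat G_n)\ge L_n(G_0)$, with the penalties of $G_0$ computed from $K_0$ components. A representation of $G_0$ with $K$ positive weights pays at least $p_{\min}u_n$ more. The inequality is valid if the number of components is also optimized. In that case, Corollary 1 applied to each order above $K_0$ shows that at most $K_0$ fitted vectors are nonzero, so again there are no duplicates. Their conclusion that no irrelevant feature is selected is confirmed by Theorems 1 and 2.

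## 5 Summary and Discussion

In an overspecified FMR, detecting a feature and having all duplicates agree on it are different tasks. With SCAD or MCP, a signal above $\lambda_n$ suffices for the first, while the second requires a signal above $\sqrt{\lambda_n}$. The gap closes once the affine tail of the penalty has a negative intercept.

Theorems 1–3 concern global maximizers. The EM algorithm may stop at a local maximizer that retains duplicates, so these theorems do not conflict with the simulations of KLNH. We report no numerical experiments. The sparsity and $K$ are bounded throughout, and the constants in the critical window are obtained only under (G). Growing sparsity and the critical window for $K_0\ge2$ remain open.

## Appendix A. Notation and Regularity Conditions

### A.1 Notation

We drop the subscript $n$. The letter $A$ denotes a positive constant that does not depend on $n$ and may change from line to line. We work on events of probability tending to one, on which $o_P$ terms are bounded by deterministic $o$ terms. The letter $H$ denotes a function of the form $Ae^{A|y|}$. Since the linear predictors are bounded, each moment of $H(Y)$ is bounded in $n$.

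Let $\mathcal G_K^+$ be $\mathcal G_K$ with $R+1$ in place of $R$, and write $q_0=q_{G_0}$. Define
$$h^2(G)=\mathbb E\int\big(\sqrt{q_G(y\mid X)}-\sqrt{q_0(y\mid X)}\big)^2dy,\qquad D(G)=\ell_n(G_0)-\ell_n(G),$$
$$B(G)=-\sum_j\log\pi_j,\qquad N(G)=\sum_{j,l}r_\lambda(\beta_{jl})/c,$$
where $dy$ is Lebesgue or counting measure. The OMPLE minimizes
$$F(G)=\ell_n(G_0)-L_n(G)\ge D(G)+CB(G)+uN(G),\tag{5}$$
and equality holds when $\theta=0$.

An entry $\beta_{jl}$ is *large* if $|\beta_{jl}|\ge a\lambda$. A large entry contributes exactly 1 to $N$. By (P1), $\varrho(x)\ge\min\{x,a_0\}/2$, so an entry that contributes $o(1)$ is $o(\lambda)$.

### A.2 Designs satisfying (R2)

For fixed $p$ and a fixed law of $X$ with a Lebesgue density, (R2) follows from the equivalence of norms on polynomials of bounded degree.

For general $p$, suppose that the coordinates are independent with uniformly bounded densities. The following argument is standard; see Glazer and Mikulincer (2022). A monic polynomial of degree $i$ is at least $\epsilon^i$ in absolute value outside a set of length $2i\epsilon$. The monic orthogonal polynomials of degree at most $2K_0$ of each coordinate therefore have $L^2$ norms bounded below.

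Expand $\langle T,x^{\otimes m}\rangle+Q(x)$ in products of these polynomials. The products are orthogonal, and each has at most $m$ nonconstant factors. Those of degree $m$ have the same coefficients as the corresponding monomials, and the squares of these coefficients sum to at least $\|T\|_F^2$. This gives (R2).

Translation does not change the leading part of a polynomial. Hence (R2) persists when an arbitrary independent random vector is added to $X$, which allows correlated designs.

## Appendix B. Proof of the Main Results

The proofs use four lemmas from Appendix C. Lemma C.1 bounds $D$ from below, and Lemma C.2 converts Hellinger error into errors within cells. Lemma C.3 bounds the likelihood cost of splitting a component. Lemma C.4 shows that small entries are exactly zero.

### B.1 Proof of Theorem 1

Put $M=K-K_0$ and $\bar p=\sum_kp_k$.

**Step 1: An upper bound on the minimum.** Let $(k,d)$ attain $\Pi^*$. Put $\zeta=C/u\to0$ and $w=\zeta e^{-\Lambda_{kd}}$. Let $\beta^\flat$ keep the $d$ largest coefficients of $\beta_k^0$ and set the others to zero.

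Form $G'$ from $G_0$ by replacing component $k$ with $M+1$ components, all with $\omega=\omega_k^0$. Of these, $M$ have weight $w$ and vector $\beta^\flat$. The remaining one has weight $\pi_k^0-Mw$ and vector
$$\beta_k^0+\frac{Mw}{\pi_k^0-Mw}(\beta_k^0-\beta^\flat).$$
By (R1), $G'\in\mathcal G_K$ for large $n$. It is a splitting in the sense of Lemma C.3, with spread at most $Awb_{k,d+1}^2\le A\zeta\lambda$. Hence $D(G')\le o(u)$.

Also $N(G')=\bar p+Md$ and $B(G')=M\Lambda_{kd}+M\log(1/\zeta)+O(1)$. Since $C\log(1/\zeta)=u\zeta\log(1/\zeta)=o(u)$,
$$F(\widehat G)\le\bar pu+M\Pi^*+o(u).\tag{6}$$
As $\Pi^*\le s_1u$, (5), (6) and Lemma C.1 give
$$h(\widehat G)=O(\lambda),\qquad N(\widehat G)=O(1),\qquad D(\widehat G)\ge-o(u).\tag{7}$$

**Step 2: A matching lower bound.** By (7) and Lemma C.2, cell $k$ has mass $\pi_k^0+O(\lambda)$, and
$$\sum_{j\in\widehat{\mathcal I}_k}\widehat\pi_j\|\widehat\beta_j-\beta_k^0\|^2\le A\lambda,\qquad\Big\|\sum_{j\in\widehat{\mathcal I}_k}\widehat\pi_j(\widehat\beta_j-\beta_k^0)\Big\|\le A\lambda.\tag{8}$$
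In particular, there are $K_0$ leaders and $M$ followers. In each cell we mark three disjoint sets of large entries.

(a) The leader has weight at least $\pi_k^0/(2K)$, so it lies within $A\sqrt\lambda$ of $\beta_k^0$. Its entries at the strong features are large. Mark them.

(b) Let $l\in S_k$ be faint. Since $|\beta_{kl}^0|\gg\lambda$, the second bound in (8) forces $\widehat\beta_{jl}$ to be large for some $j\in\widehat{\mathcal I}_k$. Mark one such entry.

(c) For a follower $j$, let $d_j\le s_k$ be the largest $d$ such that its entries at the first $d$ features of $S_k$ are all large. Mark these entries.

If $d_j<s_k$, then $\|\widehat\beta_j-\beta_k^0\|\ge b_{k,d_j+1}/2$, and the first bound in (8) gives
$$\widehat\pi_j\le Ae^{-\Lambda_{kd_j}}.\tag{9}$$
If $d_j=s_k$, (9) is trivial.

Let $\mathcal E$ be the contribution of the unmarked entries to $N(\widehat G)$, and let $k_j$ be the cell of follower $j$. Then $N(\widehat G)=\bar p+\sum_jd_j+\mathcal E$, where the sum is over followers. By (9),
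$$F(\widehat G)\ge D(\widehat G)+\bar pu+u\mathcal E+\sum_j\Pi(k_j,d_j)-AC.$$

**Step 3: Conclusion.** Comparing with (6) and using $C=o(u)$, we obtain
$$D(\widehat G)+u\mathcal E+\sum_j\{\Pi(k_j,d_j)-\Pi^*\}\le o(u).$$
The first term is at least $-o(u)$, and the others are nonnegative. Each term is therefore $o(u)$. The unmarked entries are then $o(\lambda)$, and they vanish by Lemma C.4(ii). The nonzero entries of $\widehat G$ are thus exactly the marked ones. Together with (9), this proves the theorem. ∎

### B.2 Proof of Theorem 2

Let $\gamma=\theta c/\tau$ be the slope of the tail, with $\gamma=0$ if $\theta=0$. By (P3), $u=O(C)$, $n\gamma=o(C)$ and $\gamma\lambda=o(c)$.

For positive integers $m=(m_k)$ summing to $K$, let $G^m$ consist of $m_k$ exact copies of true component $k$, each of weight $\pi_k^0/m_k$. Then $D(G^m)=0$, $B(G^m)$ is the sum in (4), and
$$F(G^m)=CB(G^m)+O(u+n\gamma).\tag{10}$$

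**Step 1: The weights are bounded below.** By (5), (10) and Lemma C.1,
$$\tfrac n2h^2(\widehat G)+CB(\widehat G)\le AC.$$
Hence all $\widehat\pi_j$ exceed a positive constant. Also $h:=h(\widehat G)\to0$, so every cell is nonempty by Lemma C.2.

**Step 2: Comparison with exact copies.** Let $\bar\pi_k$ be the average weight in cell $k$, and put
$$\delta^2=\sum_k\sum_{j\in\widehat{\mathcal I}_k}(\widehat\pi_j-\bar\pi_k)^2.$$
The second derivative of $-\log$ is at least 1 on $(0,1]$, and $|\widehat m_k\bar\pi_k-\pi_k^0|\le Ah$ by Lemma C.2. Therefore
$$B(\widehat G)\ge B(G^{\widehat m})+\delta^2/2-Ah.\tag{11}$$
Lemma C.2 and Step 1 also give $\|\widehat\beta_j-\beta_k^0\|^2\le Ah$ for $j\in\widehat{\mathcal I}_k$. Writing $\bar\pi_k=\widehat\pi_j-(\widehat\pi_j-\bar\pi_k)$ and using Lemma C.2 once more,
$$\Big\|\sum_{j\in\widehat{\mathcal I}_k}(\widehat\beta_j-\beta_k^0)\Big\|\le A(h+\delta\sqrt h)\le A(h+\delta^2).\tag{12}$$

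Call the entry $(j,l)$ *active* if $j\in\widehat{\mathcal I}_k$ and $l\in S_k$, and in that case put $v_{jl}=\operatorname{sign}(\beta_{kl}^0)\widehat\beta_{jl}$. Let
$$g(v)=r(v)-\gamma v-(1-\theta)c.$$
Since $g(|\beta_{kl}^0|)=0$, an active entry satisfies
$$r(\widehat\beta_{jl})-r(\beta_{kl}^0)=g(v_{jl})+\gamma(v_{jl}-|\beta_{kl}^0|).$$
By (12), the last terms sum to at least $-A\gamma(h+\delta^2)$. From (2),
$$g(v)\ge0\ \ (v\ge a\lambda),\qquad g(v)\ge\theta c\ \ (v\le-a\lambda),\qquad g(v)=r_\lambda(v)+(\theta-1)c+o(c)\ \ (|v|<a\lambda).$$

Let $z$ count the active entries that are not large. Let $z_-$ count the large active entries with the wrong sign. Let $\mathcal E$ be the contribution to $N(\widehat G)$ of all entries other than the large active ones. Combining the preceding bounds with (11) and $n\gamma=o(C)$,
$$0\ge F(\widehat G)-F(G^{\widehat m})\ge D(\widehat G)+\tfrac14C\delta^2+u\{\mathcal E+(\theta-1)z+\theta z_-\}-ACh-o(u).$$

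Here $z=O(1)$ and $N(\widehat G)\le\mathcal E+O(1)$. By (P2), $ACh\le nh^2/4+o(u)$. Lemma C.1 therefore gives $nh^2/4+u\mathcal E/2\le Au$. Consequently (7) and (8) hold, $Ch=o(u)$, and
$$F(\widehat G)-F(G^{\widehat m})\ge D(\widehat G)+\tfrac14C\delta^2+u\{\mathcal E+(\theta-1)z+\theta z_-\}-o(u).\tag{13}$$

**Part (i).** The rate follows from (8) and Step 1. Let $C\gg u$. By (7) and (13), $\delta^2=O(u/C)\to0$, which gives the limit of the weights. The same inequalities give
$$F(G^{\widehat m})\le F(\widehat G)+O(u)\le F(G^m)+O(u)\quad\text{for every }m.$$
By (10), $B(G^{\widehat m})\le\min_mB(G^m)+o(1)$. The values $B(G^m)$ form a fixed finite set, so $\widehat m$ is a minimizer for large $n$.

**Part (ii).** By part (i), the active entries at strong features are large and have the correct signs. By (8), each faint feature has at least one large entry in its cell. Thus
$$z\le z^*:=\sum_k(\widehat m_k-1)(p_k-s_k).$$

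Modify $G^{\widehat m}$ as follows. For each faint $l\in S_k$, give the first copy of component $k$ the coefficient $\widehat m_k\beta_{kl}^0$, and give the other copies the coefficient zero. The result $G'$ belongs to $\mathcal G_K$ for large $n$, and is a splitting with spread $o(\lambda)$. As $\widehat m$ takes finitely many values, Lemma C.3 gives $D(G')\le o(u)$.

For $|v|\ge\beta_{\min}$ and an integer $i\geq1$, we have $r(iv)-ir(v)=-(i-1)(1-\theta)c$. Hence
$$F(G')-F(G^{\widehat m})\le-(1-\theta)uz^*+o(u).$$
Since $F(\widehat G)\le F(G')$, (13) yields
$$D(\widehat G)+\tfrac14C\delta^2+u\mathcal E+(1-\theta)u(z^*-z)\le o(u).$$
By (7), it follows that $z=z^*$, $\mathcal E=o(1)$, $\delta=o(1)$ and $D(\widehat G)=o(u)$. Lemma C.4(ii) shows that all entries counted in $\mathcal E$ vanish. This identifies the supports. The value of the selected faint coefficient follows from (8), because $\widehat\pi_j=\pi_k^0/\widehat m_k+o(1)$ and $\beta_{\min}\gg\lambda$.

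**Part (iii).** The left side of (13) is nonpositive, and $D(\widehat G)\ge-o(u)$. For $\theta>1$ this forces $z=z_-=0$, $\mathcal E=o(1)$ and $D(\widehat G)=o(u)$. Every active entry is therefore large and has the correct sign. The other entries vanish by Lemma C.4(ii). ∎

### B.3 Proof of Theorem 3

**Step 1: Expansion of the likelihood.** Put
$$\mu=\sum_j\pi_j(\beta_j-\beta^0),\qquad\Sigma=\sum_j\pi_j(\beta_j-\beta^0)(\beta_j-\beta^0)^\top.$$
We claim that, uniformly over $G$ with $\max_j\|\beta_j-\beta^0\|\le A\sqrt\lambda$ and $\|\mu\|\le A\lambda$,
$$D(G)=\tfrac n2\mathbb E(X^\top\mu)^2+\tfrac n4\mathbb E(X^\top\Sigma X)^2+o_P(u).\tag{14}$$
The expectations are over a fresh copy of $X$.

Let $\xi_i=(q_G/q_0)(Y_i\mid X_i)-1$. Taylor's formula gives
$$\xi_i=\varepsilon_iX_i^\top\mu+\tfrac12(\varepsilon_i^2-1)X_i^\top\Sigma X_i+O\big(\lambda^{3/2}H(Y_i)\big).$$
Also $|\xi_i|\le\lambda H(Y_i)$ and $1+\xi_i\ge1/H(Y_i)$. Hence
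$$D(G)=-\sum_i\xi_i+\tfrac12\sum_i\xi_i^2+O_P(n\lambda^3).$$
By the law of large numbers, $\frac12\sum_i\xi_i^2$ equals the right side of (14).

For the linear term, write $\sum_i\xi_i=\sum_j\pi_jU(\beta_j-\beta^0)$, where
$$U(v)=\sum_i\big[\exp\{\varepsilon_iX_i^\top v-(X_i^\top v)^2/2\}-1\big].$$
On the unit ball, each derivative of $U$ has mean zero and variance $O(n)$. By the Sobolev embedding theorem, the $C^2$ norm of $U$ on that ball is $O_P(\sqrt n)$. Since $U(0)=0$,
$$\Big|\sum_i\xi_i\Big|\le O_P(\sqrt n)(\|\mu\|+\operatorname{tr}\Sigma)=O_P(\sqrt n\lambda)=o_P(u).$$
This proves (14).

**Step 2: The number of large entries.** The proof of Theorem 2(i) applies. Thus (8), (13) and (14) hold at $\widehat G$, and $\widehat\pi_j=1/K+o(1)$. Let $\nu$ be the number of large entries among $\widehat\beta_{11},\dots,\widehat\beta_{K1}$. Then $\nu\ge1$ by (8), and $z=K-\nu$.

By (8), the sum of $\widehat\pi_j\widehat\beta_{j1}$ over these $\nu$ entries is $b\sqrt\lambda+O(\lambda)$. The Cauchy–Schwarz inequality gives $\sum_j\widehat\pi_j\widehat\beta_{j1}^2\ge b^2\lambda K/\nu-o(\lambda)$. Hence
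$$\widehat\Sigma_{11}\ge b^2\lambda(K/\nu-1)-o(\lambda).$$
The coordinates of $X$ are independent and centered, so $\mathbb E(X^\top\Sigma X\mid X^{(1)})\ge\Sigma_{11}(X^{(1)})^2$. It follows that $\mathbb E(X^\top\Sigma X)^2\ge M_4\Sigma_{11}^2$. By (13) and (14),
$$F(\widehat G)-F(G^{\widehat m})\ge\tfrac n2\mathbb E(X^\top\widehat\mu)^2+u\mathcal E+n\lambda^2\{\Psi(\nu)-K\bar\varrho\}-o(u).$$

For $\nu'\in[K]$, modify $G^{\widehat m}$ by giving $\nu'$ copies the first coefficient $Kb\sqrt\lambda/\nu'$, and the other copies zero. By (14), this changes $F$ by $n\lambda^2\{\Psi(\nu')-K\bar\varrho\}+o(u)$. Optimality of $\widehat G$ now shows that $\nu$ minimizes $\Psi$, that $\mathcal E=o(1)$, and that $\|\widehat\mu\|=o(\lambda)$.

**Step 3: The remaining entries vanish.** Suppose that an entry counted in $\mathcal E$ is nonzero. By Lemma C.4(i), changing it by $O(\lambda)$ lowers $D$ by at least $u/A$. This change alters $\Sigma$ by only $O(\lambda^{3/2})$. Since $\|\widehat\mu\|=o(\lambda)$, (14) shows that it lowers $D$ by at most $o(u)$, a contradiction. ∎

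### B.4 Proof of Theorem 4

Fix $w>0$, and consider the event that the fit is concordant and $\min_j\widehat\pi_j\ge w$. On this event only the first coordinates are nonzero. Write $\pi_j=\widehat\pi_j$, $\beta_j=\widehat\beta_{j1}>0$ and $x_i=X_i^{(1)}$. Let
$$E_i(v)=\exp(vx_iY_i-v^2x_i^2/2).$$
Up to a constant, $\ell_n=\sum_i\log\sum_j\pi_jE_i(\beta_j)$.

**Step 1: The first-order condition.** Decreasing $\beta_j$ does not increase the penalty, so $\partial\ell_n/\partial\beta_j\ge0$. Let $w_{ij}$ be the posterior probability of component $j$ for observation $i$. Summing the derivatives over $j$ gives
$$\sum_j\beta_j\sum_iw_{ij}x_i^2\le\sum_ix_iY_i=O_P(nb_n+\sqrt n).$$
Since $w_{ij}\ge w/H(Y_i)$, w.h.p. each inner sum is at least a constant multiple of $n$. Therefore
$$\bar\beta:=\max_j\beta_j=O_P(b_n+n^{-1/2})=o_P(n^{-1/4}).$$

**Step 2: The second-order condition.** As $K\ge2$, we can choose $v\in\mathbb R^K$ with $\sum_j\pi_jv_j=0$ and $\sum_j\pi_jv_j^2=1$. All $\beta_j$ are positive and small, so short moves along $\pm v$ are feasible and the penalty is concave along them. Local maximality implies that the second derivative of $\ell_n$ in direction $v$ is nonpositive. This derivative is $\sum_i\Gamma_i$, where
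$$\Gamma_i=\frac{\sum_j\pi_jv_j^2E_i''(\beta_j)}{\sum_j\pi_jE_i(\beta_j)}-\bigg(\frac{\sum_j\pi_jv_jE_i'(\beta_j)}{\sum_j\pi_jE_i(\beta_j)}\bigg)^2.$$

Expand $\Gamma_i$ around $\beta_1=\dots=\beta_K=0$. The constant term is $x_i^2(Y_i^2-1)$. The linear term is a combination of $x_i^3Y_i^3$ and $x_i^3Y_i$, with coefficients that are $O(\bar\beta)$ and do not depend on $i$. The remainder is at most $\bar\beta^2H(Y_i)$. These bounds are uniform in $\pi$ and $v$.

Both $\sum_ix_i^3Y_i^3$ and $\sum_ix_i^3Y_i$ are $O_P(\sqrt n+nb_n)$. Substituting $Y_i=b_nx_i+\varepsilon_i$ in the constant term, and using $b_n+\bar\beta=o_P(n^{-1/4})$, we obtain
$$0\ge n^{-1/2}\sum_i\Gamma_i=n^{-1/2}\sum_ix_i^2(\varepsilon_i^2-1)+o_P(1).$$
The right side converges to a nondegenerate centered normal law. The event therefore has probability at most $1/2+o(1)$. Letting $w\downarrow0$ completes the proof. ∎

## Appendix C. Additional Results

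Throughout this appendix, (R1), (R2), (P1) and (P2) hold, and $\tau\gg\lambda$ if $\theta>0$.

### C.1 A uniform likelihood bound

The proof rounds the parameter at random to a countable grid. This device is taken from Barron et al. (2008); see also Chatterjee and Barron (2014).

**Lemma C.1.** *W.h.p., for all $G\in\mathcal G_K^+$,*
$$D(G)\ge\tfrac n2h^2(G)-A\,(t/\lambda)\,u\,\{1+N(G)\}.$$

**Proof.** *Stage 1: The grid.* Consider all mixtures $\widetilde G$ of the following form. The weights are proportional to integers in $[n]$. The $\omega_j$ lie in a $1/n$-net of $\Omega$ of size at most $An^2$. The regression coefficients lie in $t\mathbb Z\cap[-R-2,R+2]$. At most $(np)^{A(1+z)}$ of these mixtures have exactly $z$ nonzero coefficients.

For each of them,
$$\mathbb Ee^{-D(\widetilde G)/2}=\{1-h^2(\widetilde G)/2\}^n\le e^{-nh^2(\widetilde G)/2}.$$
Recall that $nt^2=\log(np)$. By Markov's inequality and a union bound, w.h.p. every grid point satisfies
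$$D(\widetilde G)\ge nh^2(\widetilde G)-Ant^2\{1+z(\widetilde G)\},\tag{15}$$
where $z(\widetilde G)$ is its number of nonzero coefficients. Also $\sum_iY_i^2\le An$ w.h.p. Fix a sample with both properties.

*Stage 2: Rounding.* Given $G\in\mathcal G_K^+$, make the weights proportional to $\lceil n\pi_j\rceil$ and move each $\omega_j$ to the net. The resulting $G_1$ satisfies
$$\log q_{G_1}\ge\log q_G-A(1+y^2)/n.$$
Next, round each $\beta_{jl}$ independently and without bias to an adjacent multiple of $t$. This gives a random grid point $\widetilde G$. Write $\mathbb E^*$ for expectation over the rounding, and put
$$V=\sum_{j,l}\min\{t|\beta_{jl}|,t^2\}\le At.$$
Both $t^2\mathbb E^*z(\widetilde G)$ and the sum of the rounding variances are at most $V$.

For fixed $x$, the variable $Z=x^\top(\widetilde\beta_j-\beta_j)$ is a sum of independent centered terms bounded by $t\le1$. Hence $\mathbb E^*e^{\pm Z}\le e^V$. In all three families, $\psi''(\eta+v)\le Ae^{|v|}$ for bounded $\eta$. Therefore
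$$\mathbb E^*\psi(\eta+Z)-\psi(\eta)\le A\,\mathbb E^*(e^Z+e^{-Z}-2)\le AV.$$
Rounding thus lowers each component log-density by at most $AV$ on average. Jensen's inequality, with the posterior probabilities under $G_1$ as weights, gives for all $(x,y)$
$$\mathbb E^*\log q_{\widetilde G}\ge\log q_G-A\{V+(1+y^2)/n\}.\tag{16}$$

*Stage 3: Averaging.* Summing (16) over the sample gives $\mathbb E^*D(\widetilde G)\le D(G)+A(nV+1)$.

Integrating (16) under $G$ bounds the mean Kullback–Leibler divergence from $G$ to $\widetilde G$ by $A(V+1/n)$. The same bound holds for their mean squared Hellinger distance. By the triangle inequality,
$$\mathbb E^*h^2(\widetilde G)\ge h^2(G)/2-A(V+1/n).$$
Averaging (15) therefore yields $D(G)\ge nh^2(G)/2-An(t^2+V)$.

Finally, (P1) gives $\min\{t|v|,t^2\}\le A(t/\lambda)r_\lambda(v)$, and $nt^2\le A(t/\lambda)u$. ∎

### C.2 Relation between the Hellinger distance and errors within cells

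The next proof adapts the interpolation and moment-tensor arguments of Wu and Yang (2020) and Doss et al. (2023). It controls only the regression vectors and weights, which is why strong identifiability is not needed.

**Lemma C.2.** *Let $G\in\mathcal G_K$ have Voronoi cells $\mathcal I_k$. Then, for every $k$,*
$$\sum_{j\in\mathcal I_k}\pi_j\|\beta_j-\beta_k^0\|^2+\Big\|\sum_{j\in\mathcal I_k}\pi_j(\beta_j-\beta_k^0)\Big\|+\Big|\sum_{j\in\mathcal I_k}\pi_j-\pi_k^0\Big|\le Ah(G).$$

**Proof.** *Stage 1: Moment tensors.* Let $T_m=\int\beta^{\otimes m}d(G-G_0)$. We show that
$$\|T_m\|_F\le Ah(G),\qquad1\le m\le2K_0.\tag{17}$$
Let $h_x$ be the Hellinger distance between $q_G(\cdot\mid x)$ and $q_0(\cdot\mid x)$, so that $\mathbb Eh_X^2=h^2(G)$. By the Cauchy–Schwarz inequality, their moments of order at most $2K_0$ differ by at most $Ah_x$.

In the Gaussian case, the difference of the $m$-th moments is $\langle T_m,x^{\otimes m}\rangle$ plus a polynomial in $x$ of lower degree. So (R2) gives (17).

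In the Poisson and Binomial cases, put $\eta=\alpha+x^\top\beta$, and let $\xi=e^\eta$ or $\xi=e^\eta/(1+e^\eta)$, respectively. Factorial moments give
$$\Big|\int\xi^i\,d(G-G_0)\Big|\le Ah_x,\qquad i\le2K_0.\tag{18}$$
On a fixed compact interval, $\eta^m$ is a smooth function of $\xi$. Let $P$ be its Hermite interpolant at the true values $\xi_1^0,\dots,\xi_{K_0}^0$, each taken twice. Let $W(\xi)=\prod_k(\xi-\xi_k^0)^2$.

Divided differences are bounded by derivatives, even when nodes coincide. Hence $P$ has bounded coefficients and $|\eta^m-P(\xi)|\le AW(\xi)$. Since $W$ vanishes on the support of $G_0$, (18) gives
$$\Big|\int\eta^md(G-G_0)\Big|\le\Big|\int P\,d(G-G_0)\Big|+A\int W\,d(G-G_0)\le Ah_x.$$
The integral on the left is $\langle T_m,x^{\otimes m}\rangle$ plus a polynomial of lower degree. Again (R2) gives (17).

*Stage 2: Test polynomials.* The regression vectors of $G$ and $G_0$ span a space of dimension at most $K+K_0$. Choose orthonormal coordinates on it. By (17),
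$$\Big|\int\varphi\,d(G-G_0)\Big|\le Ah(G)$$
for every polynomial $\varphi$ in these coordinates with degree at most $2K_0$ and bounded coefficients.

First take $\varphi=\prod_{k}\|\beta-\beta_k^0\|^2$. It vanishes at the true vectors. By (R1), it is at least $\|\beta-\beta_k^0\|^2/A$ on cell $k$. This bounds the first term of the lemma, for every $k$.

Next let $W_k(\beta)=\prod_{k'\ne k}\|\beta-\beta_{k'}^0\|^2$, and put $\mu_k=\sum_{j\in\mathcal I_k}\pi_j(\beta_j-\beta_k^0)$. The polynomial $W_k$ vanishes to second order at the other true vectors, and $W_k(\beta_k^0)\ge1/A$. For a unit vector $e$ in the span, Taylor expansion in each cell and the bound just proved give
$$\int W_k(\beta)\,e^\top(\beta-\beta_k^0)\,d(G-G_0)=W_k(\beta_k^0)\,e^\top\mu_k+O(h(G)),$$
$$\int W_k\,d(G-G_0)=W_k(\beta_k^0)\Big(\sum_{j\in\mathcal I_k}\pi_j-\pi_k^0\Big)+O(\|\mu_k\|+h(G)).$$
These identities bound the second and third terms in turn. ∎

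### C.3 The cost of splitting

Call $G\in\mathcal G_K$ a *splitting* of $G_0$ if $[K]$ has a partition $(J_k)_{k\in[K_0]}$ with two properties. First, every $j\in J_k$ has $\omega_j=\omega_k^0$ and $\operatorname{supp}\beta_j\subset S_k$. Second,
$$\sum_{j\in J_k}\pi_j=\pi_k^0,\qquad\sum_{j\in J_k}\pi_j(\beta_j-\beta_k^0)=0.$$
Its *spread* is $\Delta=\sum_k\sum_{j\in J_k}\pi_j\|\beta_j-\beta_k^0\|^2$.

**Lemma C.3.** *A nonrandom sequence of splittings satisfies $D(G)_+=O_P(1+n\Delta^2)$. In particular, $D(G)\le o_P(u)$ if $\Delta=o(\lambda)$.*

**Proof.** For bounded $\eta,\eta'$ and a common $\phi$, both $f(y;\eta',\phi)$ and $|\partial_\eta^2f(y;\eta',\phi)|$ are at most $H(y)f(y;\eta,\phi)$. Hence $q_0\le Hq_G$.

Expand each component of $G$ around its true linear predictor. The constant terms sum to $q_0$, and the linear terms cancel. Since $|x^\top(\beta_j-\beta_k^0)|^2\le p_k\|\beta_j-\beta_k^0\|^2$, we get $|q_G-q_0|\le\Delta Hq_0$.

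Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence,
$$\mathbb ED(G)\le n\,\mathbb E\int\frac{(q_0-q_G)^2}{q_G}\,dy\le n\Delta^2\,\mathbb EH^3(Y).$$
Also $\mathbb E\{-D(G)\}_+\le\mathbb Ee^{-D(G)}=1$. Thus $\mathbb ED(G)_+\le1+An\Delta^2$, and Markov's inequality applies. ∎

### C.4 Exact zeros

**Lemma C.4.** *(i) For large $n$, if $0<|\widehat\beta_{jl}|\le a_0\lambda$, then changing this entry by $O(\lambda)$ produces $G'\in\mathcal G_K^+$ with $D(G')\le D(\widehat G)-u/A$.*

*(ii) On the event of Lemma C.1, if $N(\widehat G)=O(1)$ and $D(\widehat G)\le o(u)$, then for large $n$ there is no such entry.*

**Proof.** (i) Suppose that the entry is positive; the other case is symmetric. Decreasing it is feasible, and the hinge is inactive. Optimality and (P1) give
$$\partial\ell_n/\partial\beta_{jl}\ge n\lambda/2.$$
Let $f_j$ be the density of component $j$, and let $w_j$ be its posterior probability. On $\mathcal G_K^+$,
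$$\frac{\partial^2\log q_G}{\partial\beta_{jl}^2}=w_j\frac{\partial^2\log f_j}{\partial\beta_{jl}^2}+w_j(1-w_j)\Big(\frac{\partial\log f_j}{\partial\beta_{jl}}\Big)^2\ge-A_1$$
for a constant $A_1>0$. Increasing the entry by $\lambda/(2A_1)$ therefore stays in $\mathcal G_K^+$ and raises $\ell_n$ by at least $n\lambda^2/(8A_1)$.

(ii) If there were such an entry, then $N(G')\le N(\widehat G)+1=O(1)$. Lemma C.1 would give $D(G')\ge-o(u)$, contradicting (i). ∎
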